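# Tight Tail Bounds for Conservative Update Sketches with a Fixed Number of Hash Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the approximation guarantee of the CU-Sketch and of the Minimal Increment Spectral Bloom Filter on every frequency vector, up to constant factors in the error and in the failure probability. It assumes ideal hashing, a fixed number $d\ge2$ of hash functions, $dw$ counters, and a failure probability between $w^{-d}$ and a small constant. One explicit formula covers the worst arrival order that is independent of the hash functions. A second covers uniformly random order, and hence i.i.d. streams. Both are upper bounds for every item, and both are attained by items absent from the stream. The upper bounds come from a finite-size recursion over the layers of the sketch, which also shows that the error tail is doubly exponential when frequencies are bounded and the sketch is wide enough.**

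## I. Introduction

Traffic monitors, caches and language processing tools need the frequencies of more items than they can store. They commonly use a *Count Min Sketch* (CM-Sketch) [7] or a *Spectral Bloom Filter* [6], in which each item is hashed to $d$ of $dw$ shared counters and is estimated by the smallest of them. The *conservative update* rule [11], also called *minimal increment* [6], increases only the minimal counters of an arriving item. This improves accuracy, but it makes the counters depend on each other and on the order of arrivals.

Einziger and Friedman [10] studied this rule by viewing the sketch as a stack of Bloom filters. For i.i.d. streams, they bound the probability that the error exceeds $k$ by the false positive rate of layer $k$, whose load they estimate by a recursion on expectations. Their lower bound counts only the items of frequency at least $k$. The two bounds can be far apart, and the upper bound may not decay with $k$ at all (Section V-A).

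In this paper, we close this gap up to constants. Let $f_1\ge f_2\ge\cdots$ be the frequencies, padded with zeros, and write $f(r)=f_{\lceil r\rceil}$. For a failure probability $\delta$, put

$$L=\ln\frac1\delta,\qquad I=\lfloor\log_dL\rfloor,\qquad r_i=w\,\delta^{1/d^i},\qquad M=\frac1w\sum_{i>w}f_i,$$

and define

$$\Psi_{\rm any}=M+\sum_{i=1}^{I}f(r_i),\qquad 
\Psi_{\rm rand}=M+f(r_1)+\sum_{i=1}^{I}\min\Big\{f(r_i),\frac{L}{d^i}\Big\}.\tag{1}$$

Assume ideal hashing, a fixed $d\ge2$, and $w^{-d}\le\delta\le\delta_0(d)$. Theorems 4.6 and 4.9 establish the following for every frequency vector, with constants that depend only on $d$.

- In any order that is independent of the hash functions, each item has error $O(\Psi_{\rm any})$ with probability $1-O(\delta)$. When the least frequent items come first, an absent item has error $\Omega(\Psi_{\rm any})$ with probability $\Omega(\delta)$.
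- In uniformly random order, both statements hold with $\Psi_{\rm rand}$. This covers the i.i.d. model of [10], conditioned on the realized frequencies.

We also obtain a bound with explicit constants for all $d\ge2$. If a stream has length $N$ and all frequencies are at most $F$, then the error reaches $22N/w+JF$ with probability at most $\exp(-d^J)$, provided that $w\ge(2d)^{J+1}\exp(d^{J-1})$. No such bound holds for the CM-Sketch.

Section II reviews earlier work and Section III sets up the model. Section IV contains the proofs. Section V compares the bounds with previous ones and examines the effect of order. Section VI lists what remains open.

## II. Related Work

Conservative update never increases a counter beyond its CM-Sketch value, so CM-Sketch upper bounds carry over. These include the original guarantee [7] and its refinements for skewed data [1, 8]. They cannot show any benefit of the rule.

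Bianchi et al. [5] modeled conservative update by a fluid approximation and observed an error floor shared by infrequent items. The term $M$ in (1) plays this role. Ben Mazziane and Marfoq [4] bounded the average error on streams of distinct items using Markov chains. Fusy and Kucherov [12] showed, for uniformly distributed items, that the relative error vanishes below the peelability threshold of the hash hypergraph.

Besides [10], the closest work is that of Ben Mazziane, Alouf and Neglia [3]. They prove per-item tail bounds for i.i.d. streams using only pairwise independent hashing. Their bounds capture the benefit of conservative update for popular items, but reduce to CM-Sketch bounds for the least popular ones, whose error is largest. We treat the latter case, under a stronger hashing assumption. To our knowledge, no earlier tail bound for conservative update is matched by a lower bound on all frequency vectors.

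Our proof builds on several known ideas. The layers come from [10]. Doubly exponential recursions appear in balanced allocations [2] and in parallel peeling [13], and our exploration is a weighted form of the witness tree method (see [14]). Describing arrivals by a rate and a burst is due to Cruz [9]. A last-crossing argument like the one in Lemma 4.2 is used in [12].

## III. Preliminaries

### A. Conservative Update Sketches

A sketch has $dw$ counters $c_v$, initially zero, where $d,w\ge2$. Each item $x$ is assigned a random set $h(x)$ of $d$ counters, independently of all other items. In the *CU-Sketch*, $h(x)$ has one uniform counter from each of $d$ rows of width $w$, chosen independently. In the *MI-SBF* we take $h(x)$ to be a uniform $d$-subset of all counters, as in [4, 12]. In both cases, every set $B$ of counters satisfies

$$P(B\subseteq h(x))\le w^{-|B|},\quad\text{with equality if }|B|=1.\tag{2}$$

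Moreover, each possible value of $h(x)$ has probability at least $(dw)^{-d}$. We say that $x$ *contains* the counters of $h(x)$.

An arrival of $x$ replaces $c_v$ by $\max\{c_v,\,1+\min_{u\in h(x)}c_u\}$ for all $v\in h(x)$. It therefore increases the minimum over $h(x)$ by one. If it *raises* some counter to level $\ell$, then all counters of $x$ are at least $\ell$ immediately afterwards.

**Definition** The *estimate* of $x$ is the final value of $\min_{v\in h(x)}c_v$, and $\mathrm{err}(x)$ is the estimate minus the frequency $f_x$. We fix an item $q$ that is absent from the stream and write $Z=\mathrm{err}(q)$.

### B. Streams

Frequencies are fixed, items are numbered by rank, and $N=\sum_xf_x$. Arrivals occur at distinct times in $(0,1]$. In a *fixed order*, these times are deterministic. In *random order*, they are independent and uniform. In either model, the arrival times of different items are independent of each other and of the hash sets. An i.i.d. stream, conditioned on its frequencies, is in random order. Statements that do not name a model hold in both.

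The fixed order *LF First* presents the items from the last rank to the first, with all arrivals of an item consecutive.

### C. Layers

*Layer* $\ell$ is the set of counters whose value is at least $\ell$. It acts as a Bloom filter, in which $q$ is a false positive exactly when $Z\ge\ell$. For the CU-Sketch, a filter holding $n$ fixed items has false positive rate $FP(n)=(1-(1-1/w)^n)^d$. The difficulty is that the items inserted into a layer are not fixed: they are selected by the hash functions themselves.

## IV. Analyzing the Error Tail

We first reduce the problem to absent items and show that a high counter must have been raised by items whose other counters are high too. Iterating this gives a recursion over bands of layers. We then solve the recursion and prove the matching lower bounds.

### A. Layers and Heights

The first lemma is a distributional version of [4, Proposition 4.1].

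**Lemma 4.1 (Absent item lemma):** For every item $x$ and every $k$, $P(\mathrm{err}(x)\ge k)\le P(Z\ge k)$.

*Proof.* Let $c'$ denote the counters when the arrivals of $x$ are deleted. An update is monotone, commutes with adding a constant to all counters, and increases each counter by at most one. By induction, $c'\le c\le c'+n$ at all times, where $n$ counts the arrivals of $x$ so far. Hence $\mathrm{err}(x)\le\min_{v\in h(x)}c'_v$. Since $h(x)$ is independent of $c'$, this minimum has the distribution of $\min_{v\in h(q)}c'_v$, which is at most $Z$. ∎

Fix a rate $\mu\ge0$ and an integer $p\ge0$, and let $\rho=(p+1)\mu$.

**Definition** Let $n_x(s,t]$ count the arrivals of $x$ in $(s,t]$. The *burst* of $x$ is
$$b_x=\sup_{0\le s<t\le1}\big(n_x(s,t]-\mu(t-s)\big).$$
Note that $0\le b_x\le f_x$. For a set $X$ of items, $b_X(v)$ is the sum of $b_x$ over the items $x\in X$ that contain $v$.

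**Definition** A raise to level $\ell$ at time $\tau$ has *height* $\ell-\rho\tau$. The height $z_v$ of a counter $v$ is the maximum of $0$ and the heights of its raises.

The final value of $v$ is at most $z_v+\rho$. If $y$ performs a raise of height $a$, then $z_u\ge a$ for every $u\in h(y)$, because $u$ reached the same level no later. For fixed orders we will use $\mu=0$, in which case bursts are frequencies and heights are levels.

**Lemma 4.2 (Witness lemma):** Let $a\ge0$ and $K>0$. Let $X$ be a set of items, at most $p+1$ of which contain $v$, and suppose that $z_v\ge a+K+b_X(v)$. Let $Y$ be the set of items outside $X$ that raise $v$ at a height greater than $a$. Then
$$\sum_{y\in Y}\min\{1,f_y/K\}\ge1.$$

*Proof.* Let $\tau_\ell$ be the time at which $v$ reaches level $\ell$, with $\tau_0=0$. Choose $\ell$ with $\ell-\rho\tau_\ell=z_v$. Let $\ell'<\ell$ be the largest index with $\ell'-\rho\tau_{\ell'}\le a$; the index $0$ qualifies. The raises to levels $\ell'+1,\dots,\ell$ have heights above $a$ and occur in $(\tau_{\ell'},\tau_\ell]$. Their number is
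$$\ell-\ell'\ge K+b_X(v)+\rho(\tau_\ell-\tau_{\ell'}).$$
Items of $X$ account for at most $b_X(v)+(p+1)\mu(\tau_\ell-\tau_{\ell'})$ of them. Thus $\sum_{y\in Y}f_y\ge K$, which implies the claim. ∎

### B. A Recursion over Bands of Layers

We divide the heights into $J$ *bands*, numbered from the top. Band $j$ has thickness $F_j+K_j$. Informally, $F_j$ leaves room for the burst of one item, and $K_j$ is the number of raises over which we average. The parameter $\beta_j$ stands for the fraction of counters that reach the top of the band.

**Definition** For $j=1,\dots,J$, choose $F_j\ge0$, $K_j>0$, $\beta_j\in(0,1]$ and $d_j\in\{d-1,d\}$. Put $\beta_{J+1}=1$. Let $p$ be the largest number of consecutive indices with $d_j=d$. Set
$$\omega_j(x)=\min\{1,f_x/K_j\},\qquad S_j=\sum_x\omega_j(x),\qquad H_j=\sum_x\omega_j(x)P(b_x>F_j),$$
$$\gamma_j=\min\{\beta_{j+1}^2,\ \beta_j\beta_{j+1}^{\,d-d_j}\}.$$

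**Theorem 4.3:** Suppose that for every $j\le J$,
$$\Big(H_j+S_j\,\beta_{j+1}^{\,d_j}\Big)\exp\Big(\frac{d^{\,j+1}}{w\gamma_j}\Big)\le w\beta_j.\tag{3}$$
Then every item $x$ satisfies
$$P\Big(\mathrm{err}(x)\ge(p+1)\mu+\sum_{j=1}^J(F_j+K_j)\Big)\le\beta_1^d.$$

Condition (3) has the shape of the recursion in [10]. The load of a band consists of items large enough to cross it, together with false positives of the band below. The exponential factor pays for the dependence between counters.

*Proof.* By Lemma 4.1 it suffices to treat $q$. Let $\ell_j=\sum_{i=j}^J(F_i+K_i)$ and $\ell_{J+1}=0$.

*States.* A *state* $\sigma$ consists of $h(q)$, a set $X$ of *revealed* items with their hash sets and arrival times, and a label $j(u)\in\{1,\dots,J+1\}$ for every counter $u$ in
$$W=h(q)\cup\bigcup_{x\in X}h(x).$$
A counter with label $J+1$ is *closed*, and the other counters of $W$ are *open*. The state *holds* if
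$$z_u\ge\ell_{j(u)}+b_X(u)\quad\text{for every open }u.$$
Its *weight* is $\Phi(\sigma)=\prod_{u\in W}\beta_{j(u)}$.

The initial state has $X=\emptyset$ and label $1$ on $h(q)$. It has weight $\beta_1^d$, and it holds whenever $Z\ge\rho+\ell_1$.

*Steps.* Suppose that $\sigma$ has an open counter. Let $j$ be the smallest label, and let $v$ be the first counter with this label in some fixed ordering. For an item $y\notin X$ that contains $v$, the state $\sigma+y$ is obtained by revealing $y$ and relabeling the counters of $h(y)$ as follows.

- If $b_y>F_j$, we call $y$ *heavy* and close all its counters.
- Otherwise $y$ is *light*. Its counters outside $W$ get label $j+1$. If $d_j=d$, its counters with label $j$ also get label $j+1$. All its other counters are closed.

Every reachable state with smallest label $j\le J$ has three properties.

(i) All open counters have label $j$ or $j+1$. This is immediate from the rules.

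(ii) $|W|\le d^{j+1}$. Indeed, a step at label $i$ removes this label from at least one counter and gives label $i+1$ to at most $d$ counters. By induction there are at most $d^i$ steps at label $i$. Hence $|W|\le d+(d-1)(d+\dots+d^j)=d^{j+1}$.

(iii) Every open counter lies in at most $p+1$ revealed items. It lies in at most one when it enters $W$. Each later item that contains it either closes it or moves its label from some $i$ with $d_i=d$ to $i+1$. The latter can happen at most $p$ times.

*Extending a state that holds.* Suppose that $\sigma$ holds. By (iii), Lemma 4.2 applies to $v$ with $a=\ell_{j+1}+F_j$ and $K=K_j$. We claim that $\sigma+y$ holds for every $y$ in the resulting set $Y$.

Conditions on counters outside $h(y)$ do not change, so only a light $y$ needs checking. A counter $u\in h(y)\setminus W$ lies in no other revealed item, and $z_u>a\ge\ell_{j+1}+b_y$. A counter $u\in h(y)$ with label $j$ has
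$$z_u\ge\ell_j+b_X(u)\ge\ell_{j+1}+b_y+b_X(u).$$
This proves the claim, and Lemma 4.2 gives
$$\mathbf 1[\sigma\text{ holds}]\le\sum_{y\notin X}\omega_j(y)\,\mathbf 1[v\in h(y)]\,\mathbf 1[\sigma+y\text{ holds}].\tag{4}$$

*The change in weight.* Let $\nu=|h(y)\cap W|-1$. If $y$ is heavy, then (i) and $\gamma_j\le\min\{\beta_j,\beta_{j+1}\}$ give
$$\Phi(\sigma+y)\le\Phi(\sigma)\,\beta_j^{-1}\gamma_j^{-\nu}.$$

If $y$ is light, then $v$ multiplies the weight by $\beta_{j+1}^{\,d_j-d+1}/\beta_j$, and each counter outside $W$ multiplies it by $\beta_{j+1}$. Each of the remaining $\nu$ counters contributes $\beta_{j+1}^{\,d_j-d+1}/\beta_j$ if its label is $j$, and at most $1/\beta_{j+1}$ otherwise. Both quantities are at most $\beta_{j+1}/\gamma_j$. Thus
$$\Phi(\sigma+y)\le\Phi(\sigma)\,\beta_{j+1}^{\,d_j}\,\beta_j^{-1}\gamma_j^{-\nu}.$$

Summing over the possible intersections of $h(y)$ with $W$, and using (2) and (ii),
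$$E\big[\mathbf 1[v\in h(y)]\gamma_j^{-\nu}\big]\le\sum_{B\subseteq W\setminus\{v\}}\gamma_j^{-|B|}w^{-1-|B|}\le\frac1w\exp\Big(\frac{d^{\,j+1}}{w\gamma_j}\Big).$$
Since $b_y$ is independent of $h(y)$, condition (3) yields
$$\sum_{y\notin X}\omega_j(y)\,E\big[\mathbf 1[v\in h(y)]\,\Phi(\sigma+y)\big]\le\Phi(\sigma).\tag{5}$$

*Conclusion.* Fix the data recorded in a reachable state $\sigma$, and draw the data of the other items from their original distribution. We show that $\sigma$ holds with probability at most $\Phi(\sigma)$, by induction on the number of unrevealed items.

If no counter is open, then $\Phi(\sigma)=1$. Otherwise, take expectations in (4). If no item is unrevealed, the sum is empty. In general, condition the term of $y$ on the data of $y$, apply the induction hypothesis to $\sigma+y$, and use (5). The theorem is the case of the initial state. ∎

### C. Approximation Accuracy

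We first solve the recursion when frequencies are bounded.

**Corollary 4.4:** Suppose that $N\ge1$, all frequencies are at most $F$, and the integer $J\ge1$ satisfies $w\ge(2d)^{J+1}\exp(d^{J-1})$. Then every item $x$ satisfies
$$P\big(\mathrm{err}(x)\ge22N/w+JF\big)\le\exp(-d^J).$$

*Proof.* Take $\mu=0$, $d_j=d$ and $F_j=F$, so that $H_j=0$. With $i=J-j$, set
$$\beta_j=2^{-i}\exp(-d^i),\qquad K_j=11\cdot2^{-i}N/w.$$
Then $S_j\le N/K_j=2^iw/11$. Also $\beta_{j+1}^d\le4\cdot2^{-i}\beta_j$, including when $j=J$. Hence $S_j\beta_{j+1}^d\le4w\beta_j/11\le w\beta_j/e$.

Next, $\gamma_j\ge4^{-i}\exp(-d^i)$, so the assumption on $w$ gives $w\gamma_j\ge d^{j+1}$. Thus (3) holds. Finally, $\sum_jK_j\le22N/w$ and $\beta_1^d\le\exp(-d^J)$. ∎

Random order helps because it makes bursts small.

**Lemma 4.5 (Burst lemma):** In random order, if $\mu\ge6f_x$ and $b\ge1$, then $P(b_x>b)\le4f_x2^{-b}$.

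*Proof.* If $b_x>b$, then for some integer $k>b$ there are $k$ arrivals of $x$ in an interval shorter than $(k-1)/\mu$. Choosing the first of them and then the others, this has probability at most
$$f_x\binom{f_x}{k-1}\Big(\frac{k-1}{\mu}\Big)^{k-1}\le f_x\Big(\frac{ef_x}{\mu}\Big)^{k-1}\le f_x2^{1-k}.$$
Now sum over $k>b$. ∎

**Theorem 4.6 (Upper bound):** For each $d\ge2$ there are $C,\delta_0>0$ such that, for every $w$, every frequency vector, every item $x$ and every $\delta\in[w^{-d},\delta_0]$:

1. In every fixed order, $P(\mathrm{err}(x)>C\Psi_{\rm any})\le C\delta$.
2. In random order, $P(\mathrm{err}(x)>C\Psi_{\rm rand})\le C\delta$.

*Proof.* Put $R=r_1\ge1$, $A=12d^2$ and $\lambda=e^{-d}/(48d)$. By taking $\delta_0$ small, we may assume that $R\le\lambda w/2$, and that $L$ and $w\ge\delta_0^{-1/d}$ are large in terms of $d$. We choose parameters satisfying
$$w\gamma_j\ge d^{j+1},\qquad S_j\beta_{j+1}^{\,d_j}\le w\beta_j/6,\qquad H_j\le w\beta_j/6.\tag{6}$$
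These imply (3), since $e<3$.

*The bands.* Let $d_j=d-1$ when $3$ divides $j$, and $d_j=d$ otherwise. Then $p\le2$. Define
$$t_1=\frac Ld-\ln A,\qquad t_2=\frac{t_1}d,\qquad t_{j+1}=\frac{t_j}{0.9\,d_j}\quad(j\ge2).$$
Let $J$ be the first index with $t_{J+1}<1$, and put $\beta_j=e^{-t_j}$ for $j\le J$. As $L$ is large, $J\ge2$. We have $t_j\ge1$ for $j\le J$, and $t_J<d$. Also $w\beta_1=AR$ and $t_1\le\ln w$.

Since $0.9^3d^2(d-1)\ge d$, we have $t_{j+3}\le t_j/d$. Considering each residue class modulo $3$ separately shows that:

- every interval $(a,da]$ contains $t_j$ for at most three indices $j$;
- $\sum_{j\le J}1/t_j\le6$ and $J\le3+3\log_dt_1$;
- $t_j\le t_2/1.6$ for all $j\ge3$, as this holds for $j=3,4,5$.

*The first condition in (6).* We have $\gamma_1=\beta_1$, so $w\gamma_1=AR\ge d^2$. For $2\le j\le J$, the last item above gives $\gamma_j\ge\exp(-1.25\,t_2)\ge w^{-5/8}$. Since $w$ is large,
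$$d^{j+1}\le d^4(\ln w)^3\le w^{3/8}\le w\gamma_j.$$

*The second condition.* Take any $K^*>2(M+f(R))/\lambda$. Splitting the ranks at $R$ and at $w$ gives
$$\sum_x\min\{1,f_x/K^*\}\le R+\frac{wf(R)+wM}{K^*}\le\lambda w.$$
Set $K_1=K^*$, and $K_j=K^*/t_j$ for $j\ge2$. Then $\sum_jK_j\le7K^*$, $S_1\le\lambda w$, and $S_j\le\lambda t_jw$ for all $j\le J$. The ratio $S_j\beta_{j+1}^{\,d_j}/(w\beta_j)$ is therefore at most
$$\lambda\quad(j=1),\qquad\lambda t_je^{-t_j/9}\le4\lambda\quad(1<j<J),\qquad\lambda de^d\quad(j=J).$$
All three values are below $1/6$.

*Comparison with (1).* Put $\varphi_j=f(w\beta_j/12)$. Fewer than $w\beta_j/12$ items have frequency above $\varphi_j$.

For $j\le J$, let $i(j)$ be the largest integer $i$ with $L/d^i\ge t_j+\ln12$. Since $1\le t_j\le t_1$ and $A\ge12$, we have $1\le i(j)\le I$. By construction,
$$\varphi_j\le f(r_{i(j)}),\qquad t_j\le L/d^{i(j)}.\tag{7}$$
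Maximality gives $L/d^{i(j)+1}<t_j+\ln12\le d^2t_j$. So $t_j$ lies in $(L/d^{i(j)+3},\,L/d^{i(j)}]$, and each value of $i(j)$ arises from at most nine indices $j$.

*Fixed order.* Take $\mu=0$ and $F_j=\varphi_j$. Then $H_j\le w\beta_j/12$, which completes (6). By (7), $\sum_jF_j\le9\sum_{i\le I}f(r_i)$.

*Random order.* Take
$$\mu=6f(R),\qquad g=\log_2(1+f(R)),\qquad F_j=\min\{\varphi_j,\,3t_j+g\}.$$
If $F_j=\varphi_j$, then $b_x\le f_x$ gives $H_j\le w\beta_j/12$. Otherwise, apply Lemma 4.5 to the items of frequency at most $f(R)$. There are fewer than $R\le w\beta_j/12$ other items, so
$$H_j\le R+4S_j8^{-t_j}\le\frac{w\beta_j}{12}+4\lambda wt_je^{-2t_j}\le\frac{w\beta_j}6.$$
This completes (6).

If $t_j\ge g$, then (7) gives $F_j\le4\min\{f(r_{i(j)}),L/d^{i(j)}\}$. Indices with $1\le t_j<g$ exist only if $g>1$. There are at most $3+3\log_dg$ of them, and each has $F_j\le4g$, so they contribute $O(g^2)=O(f(R))$. Hence $3\mu+\sum_jF_j=O(\Psi_{\rm rand})$.

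In both models, Theorem 4.3 gives
$$P\Big(\mathrm{err}(x)\ge3\mu+7K^*+\sum_jF_j\Big)\le A^d\delta.$$
Letting $K^*$ decrease to $2(M+f(R))/\lambda$ finishes the proof. ∎

### D. Matching Lower Bounds

The sums in (1) arise when items climb on counters that earlier items have lifted.

**Lemma 4.7 (Staircase lemma):** Let $B_1,\dots,B_m$ be disjoint sets of items with $d^k\le|B_k|\le w$. Let $T_1,\dots,T_m$ be disjoint time intervals, with $T_{k+1}$ preceding $T_k$. Suppose that each item of $B_k$ has at least $n_k$ arrivals in $T_k$ with probability at least $\pi_k$. Then
$$P\Big(Z\ge\sum_{k=1}^mn_k\Big)\ge\prod_{k=1}^m\Big(\frac{\pi_k|B_k|}{4d^kw}\Big)^{d^k}.$$

*Proof.* Choose $d^k$ disjoint groups in $B_k$, each of size $s_k=\lfloor|B_k|/d^k\rfloor\ge|B_k|/(2d^k)$. Start with $V_1=h(q)$.

Given a set $V_k$ of at most $d^k$ counters, assign a different group to each $v\in V_k$. Search that group for an item that contains $v$ and has at least $n_k$ arrivals in $T_k$. Given the previous stages, these searches are independent. By (2), each succeeds with probability at least
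$$1-(1-\pi_k/w)^{s_k}\ge\frac{s_k\pi_k}{2w}\ge\frac{\pi_k|B_k|}{4d^kw}.$$
If all succeed, select one item from each search and let $V_{k+1}$ be the union of their hash sets. Then $|V_{k+1}|\le d^{k+1}$.

Suppose that all $m$ stages succeed. We show by downward induction that every counter of $V_k$ is at least $n_k+\dots+n_m$ at the end of $T_k$. The item selected for it has all its counters in $V_{k+1}$. Their minimum is at least $n_{k+1}+\dots+n_m$ before $T_k$, and it grows by at least $n_k$ during $T_k$. The case $k=1$ proves the lemma. ∎

**Lemma 4.8 (Floor lemma):** If $f_{w+1}<M/(4d)$, then $P(Z\ge M/(4d))\ge1/2$.

*Proof.* Put $k=M/(4d)$. Each arrival of an item whose estimate is below $2k$ raises some counter to a level below $2k$. There are at most $2k\cdot dw=wM/2$ such raises.

The items of rank above $w$ have total frequency $wM$, and each has frequency below $k$. Hence those among them with error at least $k$ have total frequency at least $wM/2$. Taking expectations and applying Lemma 4.1,
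$$\frac{wM}2\le\sum_{x>w}f_xP(\mathrm{err}(x)\ge k)\le wM\cdot P(Z\ge k).\qquad∎$$

**Theorem 4.9 (Lower bound):** For each $d\ge2$ there are $c,\delta_0>0$ such that, for every $w$, every frequency vector and every $\delta\in[w^{-d},\delta_0]$:

1. In the LF First order, $P(Z\ge c\Psi_{\rm any})\ge c\delta$.
2. In random order, $P(Z\ge c\Psi_{\rm rand})\ge c\delta$.

*Proof.* Put $R=r_1$. Let $a_i=f(r_i)$ in the first case and $a_i=\min\{f(r_i),L/d^i\}$ in the second. The sequence $a_i$ is nonincreasing and bounded by $f(R)$. So the relevant quantity in (1) is at most
$$M+5f(R)+3\Lambda,\qquad\text{where}\quad\Lambda=\sum_{k\ge1,\ 3k+2\le I}a_{3k+2}.$$
It suffices to show, for each of $f(R)$, $M$ and $\Lambda$ separately, that $Z$ reaches a constant fraction of it with probability $\Omega(\delta)$.

*The term $f(R)$.* This is the lower bound of [10]. Assume that $f(R)>0$. If $R\ge d$, apply Lemma 4.7 with a single block, consisting of the first $\lceil R\rceil$ items, and $T_1=(0,1]$. It gives $P(Z\ge f(R))\ge(4d)^{-d}\delta$. If $R<d$, then $q$ has the same hash set as the most frequent item with probability at least $(dw)^{-d}\ge d^{-2d}\delta$. In that event $Z\ge f_1\ge f(R)$.

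*The term $M$.* If $f(R)\ge M/(4d)$, the previous paragraph applies. Otherwise $f_{w+1}\le f(R)<M/(4d)$, and Lemma 4.8 applies.

*The term $\Lambda$.* Assume that $\Lambda>0$, and let $k=1,\dots,m$ index its nonzero terms. Put $u_k=L/d^{3k+2}\ge1$, so that $r_{3k+2}=we^{-u_k}$. Let $B_k$ consist of the items with ranks in $(r_{3k+2}/2,\,r_{3k+2}]$, and let $n_k=\lceil a_{3k+2}\rceil$. Every item of $B_k$ has frequency at least $n_k$.

The blocks are disjoint, since $u_k-u_{k+1}\ge7$ for $k<m$. Also $r_{3k+2}\ge w^{15/16}$ and $d^k\le L\le d\ln w$. As $w\ge\delta_0^{-1/d}$ is large,
$$w\ge|B_k|\ge r_{3k+2}/4\ge d^k.$$

In the LF First order, the blocks already arrive in the required sequence, so $\pi_k=1$. In random order, take $T_k=(2^{-k},2^{1-k}]$. Here $n_k\le2u_k$, so $n_k$ specified arrivals all fall in $T_k$ with probability $\pi_k=2^{-kn_k}\ge e^{-2ku_k}$. In both cases,
$$\frac{\pi_k|B_k|}{4d^kw}\ge\frac{e^{-(2k+1)u_k}}{16d^k}\ge e^{-4dku_k}.$$
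Since $\sum_{k\ge1}kd^{-2k}\le4/9$, Lemma 4.7 gives
$$P(Z\ge\Lambda)\ge\exp\Big(-\frac{4L}d\sum_{k\ge1}kd^{-2k}\Big)\ge e^{-L}=\delta.\qquad∎$$

## V. Results

We now evaluate the bounds on specific streams. Throughout this section, $d$ is fixed.

### A. Comparison with Previous Analyses

Consider a CU-Sketch and a stream of $N\ge8w\ln(3d)$ distinct items. The bound of [10] on $P(Z>k)$ is $FP(A_k)$. For this stream $A_1=N$, and $A_i$ is $N$ times the average of $FP(1),\dots,FP(A_{i-1})$. Since $FP(N/8)\ge2/3$, induction gives $A_i\ge N/2$ for all $i$. That bound thus stays at or above $2/3$ for every $k$. In contrast, for $\delta\in[w^{-d},\delta_0]$, Theorems 4.6 and 4.9 place the error at failure probability $\Theta(\delta)$ at
$$\Theta\big(N/w+\log\log(1/\delta)\big).$$

Next, take $w$ items of frequency $F$ in the LF First order, and let $J$ satisfy the assumption of Corollary 4.4. That corollary, and Lemma 4.7 with $J$ blocks of $\lfloor w/J\rfloor$ items, give
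$$P\big(Z\ge(J+22)F\big)\le\exp(-d^J),\qquad P(Z\ge JF)\ge(8Jd^J)^{-2d^J}.$$
As $\delta\to0$ with $\delta\ge w^{-1/2}$, the $(1-\delta)$-quantile of $Z$ is therefore $(1+o(1))F\log_dL$. On this stream the recursion gives the correct leading constant.

In a CM-Sketch on the same stream, each row contributes $F$ times an independent binomial variable with parameters $w$ and $1/w$. The error reaches $JF$ with probability at least $(J^{-J}/4)^d$ for $J\le w$, so its quantile is $\Omega(FL/\log L)$. Any analysis that also applies to the CM-Sketch thus overestimates the error of conservative update here by a factor $\Omega(L/\log^2L)$.

### B. Order of Items

Einziger and Friedman used LF First as an experimental stress test. Theorems 4.6 and 4.9 show that, in their range of $\delta$, it is a worst order for every frequency vector, up to constant factors in the error and in $\delta$.

Formula (1) also shows when order matters. Suppose that $f_i=\Theta(f_1i^{-s})$ for $i\le w$, with fixed $s>0$. Then $f(r_i)=\Theta(f_we^{sL/d^i})$, and the first term dominates the sum. Both $\Psi_{\rm any}$ and $\Psi_{\rm rand}$ are $\Theta(M+f(r_1))$, with constants that also depend on the power law. This agrees with the weak effect of order that [10] reports for Zipf workloads.

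For $w$ items of equal frequency $F\ge L$, on the other hand, $\Psi_{\rm rand}=\Theta(F)$ while $\Psi_{\rm any}=\Theta(F\log L)$. This is the largest possible gap, because $\Psi_{\rm any}\le I\cdot\Psi_{\rm rand}$ always holds.

## VI. Discussion

For fixed $d$, ideal hashing and $w^{-d}\le\delta\le\delta_0(d)$, we have determined the guarantee of conservative update sketches on every frequency vector, in both worst and random order. Up to constant factors in the error and in $\delta$, deciding whether a width $w$ meets a target amounts to evaluating (1). The constants in Theorem 4.6 are not optimized, and for a concrete configuration one can check condition (3) directly. The restriction $\delta\ge w^{-d}$ is natural, because in a CU-Sketch an absent item shares all its counters with the most frequent item with probability $w^{-d}$.

Several questions remain. Our matching bounds do not determine the dependence on $d$ when $d$ grows. They describe the item with the largest error, while popular items in random order can do much better [3]. Finally, the proofs do not cover pairwise independent hashing, or orders chosen with knowledge of the hash functions.
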